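# Tight Limits on Multi-Perturbation Experimental Design from Sampled DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments for causal structure learning are often chosen to maximize mutual information, with the current belief represented by a sample of DAGs. Sussex, Krause and Uhler optimize such a sampled objective over batches of $m$ interventions, each perturbing up to $q$ of $p$ variables. We determine how much of the *true* mutual information a method of this kind can guarantee. With $N\ge p^8$ sampled DAGs, the best approximation ratio over all beliefs on a Markov equivalence class is
$$\Theta\Big(\min\Big\{1,\ \frac{mq}{p}+\sqrt{\frac{\log N}{p}}\Big\}\Big).$$
The impossibility result allows unlimited computation and $N$ exact probability queries, and a polynomial-time algorithm matches it. When $N$ is polynomial and $mq\gg\sqrt{p\log p}$, a design that ignores the samples has the optimal ratio up to a factor $1+o(1)$. Even for the uniform belief, maximizing the sampled objective exactly can yield only an $O(\log N/p)$ fraction of the optimum. In contrast, we prove the conjecture of Sussex et al. that the unsampled uniform objective is submodular in the targets of an intervention.

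## 1 Introduction

Observational data determine a causal Directed Acyclic Graph (DAG) only up to its *Markov Equivalence Class (MEC)*. Orienting the remaining edges takes experiments. In applications such as gene regulation, experiments are run in batches and each can perturb several variables. The experimenter therefore has to choose a small family of target sets that is as informative as possible.

Sussex, Krause and Uhler [1] give algorithms for two versions of this problem. For the expected number of oriented edges they obtain a constant-factor approximation, even under a non-uniform belief over the MEC, from polynomially many sampled DAGs. For mutual information they replace the MEC by a sample of $N$ DAGs. Their algorithm SSG removes at least a fraction $m/(\lceil p/q\rceil\lceil\log p\rceil)$ of the entropy of that sample. This guarantee is not a constant factor. It also concerns a sample of entropy at most $\log N$, whereas the MEC can have entropy of order $p\log p$.

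It is known that large entropies cannot be certified from few samples [2]. That does not settle the design question, because one can choose a good experiment without knowing its value. Acyclicity helps here: much uncertainty around one variable tends to force uncertainty around many others, where random targets can find it.

Our main contribution is the exact order of the best ratio attainable from sampled DAGs. It shows that a constant ratio needs $2^{\Omega(p)}$ samples whenever $mq=o(p)$, which separates the two objectives of [1] exponentially. For polynomial $N$ and $mq\gg\sqrt{p\log p}$ we also find the leading constant. In that range, the fraction of entropy that can be guaranteed is larger than that of SSG by a factor of order $\log p$, and no more.

Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 states the impossibility result, the matching algorithm, and two results on the uniform belief. All proofs are in the appendix.

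## 2 Background and Problem Statement

**Causal DAGs.** Let $\mathcal G$ be an MEC on the nodes $[p]$, $p\ge2$, possibly refined by earlier interventions. Let $U$ be the undirected part of its essential graph. We identify a DAG $G\in\mathcal G$ with its orientation of $U$, and write $\mathrm{Pa}(v)$ for the parents of $v$ along edges of $U$. We use the following description [3, Propositions 15 and 16].

> **(F1)** The graph $U$ is chordal. The members of $\mathcal G$ are obtained by orienting each component of $U$ separately, acyclically, and so that every $\mathrm{Pa}(v)$ is a clique.

Logarithms are in base 2, and $H$ denotes entropy.

**Interventions.** As in [1], interventions are hard, faithfulness holds, and there are no hidden confounders. We work in the limit of infinite data per intervention. A batch $\xi\in C_{m,q}$ consists of at most $m$ sets $I\subseteq[p]$, each of size at most $q$. It *separates* a pair of nodes if some $I\in\xi$ contains exactly one of them. Let $Y_\xi(G)$ record the orientations of the edges of $U$ that $\xi$ separates. By [3, Theorem 10]:

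> **(F2)** Two members of $\mathcal G$ remain equivalent after $\xi$ if and only if they have the same $Y_\xi$.

**Choosing informative interventions.** A *belief* is a distribution $P$ on $\mathcal G$. By (F2), the mutual information between $G\sim P$ and the outcome of a batch is as follows.

**Objective 1 (Information gain).**
$$F_P(\xi)=H(Y_\xi(G)),\qquad \mathrm{OPT}(P)=\max_{\xi\in C_{m,q}}F_P(\xi).$$

For uniform $P$, this is $F_\infty(\xi)-F_\infty(\emptyset)$ in the notation of [1]. For the empirical distribution of a sample, it is their surrogate $\tilde F_\infty(\xi)-\tilde F_\infty(\emptyset)$.

We also write $O_S(G)$ for the orientations of all edges of $U$ that touch a set $S$, and $h(S)=H(O_S)$. For a single node, knowing $O_v$ is the same as knowing $\mathrm{Pa}(v)$.

**Access to the belief.** Posteriors over DAGs are usually available through a sampler and a score. We grant both.

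**Definition 1.** An *$N$-sample algorithm* is given $m$, $q$ and the essential graph. It draws $N$ independent DAGs from $P$, may adaptively query $P(G)$ at $N$ DAGs of its choice, and outputs $\xi\in C_{m,q}$. It may use randomness and unlimited time. It has *ratio* $a$ if
$$\mathbb E\,F_P(\xi)\ge a\cdot\mathrm{OPT}(P)$$
for every $\mathcal G$ on $p$ nodes and every belief with $\mathrm{OPT}(P)\ge1$. Let $\alpha=\alpha(p,m,q,N)\le 1$ be the supremum of the attainable ratios.

The condition $\mathrm{OPT}(P)\ge1$ excludes beliefs whose uncertainty lies entirely in events too rare to sample. It only strengthens the impossibility result.

## 3 Related Work

He and Geng [4] proposed choosing the intervention whose outcome has maximum entropy. Ghassami et al. [5] and Agrawal et al. [6] give greedy $(1-1/e)$-approximations for single-node batches, for edge orientation and mutual information respectively. Sussex et al. [1] treat multi-node batches and are the closest earlier work. For mutual information, the guarantees of [1, 6] refer to the objective that the algorithm evaluates, and do not bound the loss from replacing the belief by a sample.

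Zemplenyi and Miller [7], Tigas et al. [8] and Annadani et al. [9] also select interventions by estimating information from sampled models. We know of no earlier minimax bound on the quality of designs obtained from such samples. Our bounds concern the infinite-data objective only.

McAllester and Stratos [2] prove that a distribution-free, high-confidence lower bound on mutual information from $N$ samples is $O(\log N)$. We borrow their birthday argument, by which a support of size about $N^2$ imitates a much larger one. Our construction must also hide *which batch* is informative, and do so within one MEC.

Wienöbst et al. [10] count and uniformly sample Markov equivalent DAGs in polynomial time. Our example for the uniform belief uses their idea of classifying DAGs by an initial maximal clique. Our algorithm's analysis follows chains of covered edges in the sense of Chickering [11]. Choo and Shiragur [12] use related chains to characterize the interventions that orient a given edge.

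## 4 Limits of Experiment Design from Samples

We begin with what can be achieved without looking at the belief. Throughout, $B=\min\{mq,p\}$.

**Definition 2.** The *separation fraction* $\sigma=\sigma(p,m,q)$ is the largest fraction of the $\binom p2$ pairs of nodes that a batch in $C_{m,q}$ separates.

For $|S|\le B$, let $\mathrm{Thin}(S)$ be the following random batch. Split $S$ into at most $m$ groups of size at most $q$, then delete each node independently with probability $1/2$.

**Lemma 1.**

1. $\mathbb E\,F_P(\mathrm{Thin}(S))\ge h(S)/2$.
2. A batch attaining $\sigma$, relabeled uniformly at random, has expected gain at least $\sigma H(G)$ under every belief. Hence $\alpha\ge\sigma$.
3. $B/(2p)\le\sigma\le 2mq/p$.

This is a direct use of Shearer's inequality [13], and it already removes the $\log p$ from the guarantee of SSG. The question is how much samples can add to $\sigma$.

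### 4.1 Bounding the Ratio of Every Algorithm

We take $U$ to be complete, so that DAGs are linear orders of $[p]$. For $2\le k\le p$, cut an order from the left into $\lfloor p/k\rfloor$ *blocks* of $k$ consecutive nodes, ignoring any remainder. A batch *splits* a block if it separates some pair inside it.

The hard belief starts from a short list of random orders and a hidden batch. It adds randomness inside $L$ blocks of each order, preferring blocks that the hidden batch splits. Samples then look like independent uniform orders, but a batch gains much information only by splitting those particular blocks.

**Lemma 2.** Let $\lambda=\log(2Np)$, $2\le k\le p$, $1\le L\le\lfloor p/k\rfloor$ and $\xi^*\in C_{m,q}$. Let $Z$ be the number of blocks of a uniformly random order that $\xi^*$ splits. Then
$$\alpha\cdot\frac k2\,\mathbb E\min\{L,Z\}\ \le\ \sigma L\binom k2+7\lambda .$$

Taking $k=2$ for large budgets, and $k$ of order $\sqrt{p\lambda}/(mq)$ for small ones, gives our main result.

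**Theorem 1.** For all $p\ge2$ and $m,q,N\ge1$,
$$\sigma\ \le\ \alpha(p,m,q,N)\ \le\ \sigma+100\sqrt{\frac{\log(2Np)}{p}}.$$

### 4.2 Matching the Bound

The intuition for the square root is as follows. Suppose that $U$ is complete and that the best batch is worth $\Lambda$ bits, with $B\ll\Lambda\ll p$. Mark each node with probability $t=4B/\Lambda$. Once the edges at marked nodes are known, each optimal target is confined to a run of about $2/t$ unmarked nodes. The optimal targets then hold at most $\Lambda/2$ further bits. So the $tp$ marked nodes carry $\Lambda/2$ bits, and $B$ random nodes carry $\Omega(\Lambda^2/p)$. Meanwhile, samples can expose about $\log N$ bits. The two amounts meet at $\Lambda=\sqrt{p\log N}$.

In a general chordal graph, a node may lie in many cliques, and we must account for such hubs. Fix $0<t<1$. Let $\mathcal K(G)$ be the list of all maximal cliques of $U$ and all $p$ parent sets of $G$. Each clique is linearly ordered by $G$. Let $a(C,v)$ be the number of nodes of $C$ that come after $v$, and define the *load*
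$$d_v(G)=\sum_{C\in\mathcal K(G):\ v\in C}(1-t)^{a(C,v)}.$$

**Lemma 3.** Every $G\in\mathcal G$ has $d_v(G)\le2p$ and $\sum_vd_v(G)\le2p/t$. Let $R$ contain each node independently with probability $t$. For each $v$ there is a distribution $\nu_v$ on subsets of $[p]$, depending only on $U$, $R$ and $O_R(G)$, such that for every $G\in\mathcal G$,
$$\mathbb E_R\big[-\log\nu_v(\mathrm{Pa}(v))\big]\le\frac2t+\log\big(1+d_v(G)\big).$$

A second difficulty is that most of the entropy may come from a rare event. The algorithm therefore measures loads only on samples that a greedy set finds surprising. Set
$$\tau=\min\Big\{p,\frac{\log N}{24}\Big\},\qquad \kappa=\sqrt{p/\tau},\qquad t=\frac{\kappa B}{p}.$$
Define the truncated surprisal and its mean by
$$\iota_S(G)=\min\big\{3\tau,\,-\log P(O_S=O_S(G))\big\},\qquad g(S)=\mathbb E\,\iota_S(G).$$
Hats denote the same quantities with $P$ replaced by the empirical distribution of the sample.

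> **Algorithm 1: Greedy–Uniform–Hub (GUH)**
>
> **Input:** essential graph, constraints $C_{m,q}$, $N$ sampled DAGs.
>
> 1. Let $S'$ be a uniform $B$-subset of $[p]$. If $t\ge1$, output $\mathrm{Thin}(S')$ and stop.
> 2. Build $\emptyset=S_0\subset\dots\subset S_B$, each time adding the node that maximizes $\hat g$.
> 3. Let $A=S_j$, where $j<B$ minimizes $\hat g(S_{j+1})-\hat g(S_j)$.
> 4. Let $Q$ be the $\lceil tp\rceil$ nodes with the largest $w_v=\hat{\mathbb E}\big[d_v(G)\,\mathbf 1\{\hat\iota_A(G)>\tau\}\big]$.
> 5. Let $S''$ be a uniform $B$-subset of $Q$.
>
> **Output:** $\mathrm{Thin}(S)$, with $S$ chosen uniformly from $S_B,S',S''$.

**Theorem 2.** There is an absolute constant $c>0$ such that, for $N\ge p^8$, GUH has ratio at least
$$c\,\min\Big\{1,\ \frac{mq}p+\sqrt{\frac{\log N}p}\Big\}.$$
It makes no probability queries and uses $\mathrm{poly}(p,N)$ arithmetic operations.

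Theorems 1 and 2 and Lemma 1 together give the following.

**Corollary 1.**

1. For $N\ge p^8$, $\alpha=\Theta\big(\min\{1,\ mq/p+\sqrt{\log N/p}\}\big)$.
2. If $\log(Np)=o(\sigma^2p)$, then $\alpha=(1+o(1))\sigma$.
3. If $mq=o(p)$, a constant ratio requires $N=2^{\Omega(p)}$.

### 4.3 Specializing to the Uniform Belief

The beliefs behind Theorem 1 are not uniform. The sampled objective of [1] fails on uniform beliefs too, and by a larger factor than the one in Corollary 1.

**Theorem 3.** Let $m=q=1$ and $p\le N\le2^{p/250}$, with $p\to\infty$. There is an MEC whose uniform belief $P$ has $\mathrm{OPT}(P)=\Omega(p)$ and the following property. With probability $1-o(1)$ over $N$ independent sampled DAGs, every maximizer of $\tilde F_\infty$ has $F_P\le120\log N$, and so does the output of SSG.

Sussex et al. show that $I\mapsto\tilde F_\infty(\xi\cup\{I\})$ need not be submodular. In the proof of their Proposition 1, they conjecture that it is submodular when the sample is the whole class. The conjecture holds.

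**Proposition 1.** Let $P$ be uniform on $\mathcal G$. For every batch $\xi$ and every $I\subseteq[p]$,
$$F_P(\xi\cup\{I\})-F_P(\xi)=H(O_I\mid Y_\xi)+H(O_{[p]\setminus I}\mid Y_\xi)-H(G\mid Y_\xi).$$
In particular, the left side is a symmetric submodular function of $I$.

An algorithm that knows $P$ to be uniform can avoid the barrier of Theorem 1 by counting. In that case $h(S)$ is $\log|\mathcal G|$ minus the mean log-size of an interventional class, which [10] lets us estimate to small additive error. Greedy maximization of the monotone submodular function $h$, followed by $\mathrm{Thin}$, then has a constant ratio.

## 5 Conclusions

We determined the best approximation ratio for mutual-information design from sampled DAGs, up to constants for all budgets and up to $1+o(1)$ for large ones. The matching algorithm assumes $N\ge p^8$, and we have not optimized this exponent or the constants. The bounds are worst-case over beliefs. Stronger guarantees therefore require either assumptions on the belief or richer access to it, such as the probabilities of whole interventional classes.

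## References

[1] S. Sussex, A. Krause, C. Uhler. Near-optimal multi-perturbation experimental design for causal structure learning. *NeurIPS*, 2021. arXiv:2105.14024.

[2] D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020. arXiv:1811.04251.

[3] A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012. arXiv:1104.2808.

[4] Y.-B. He, Z. Geng. Active learning of causal networks with intervention experiments and optimal designs. *JMLR*, 2008.

[5] A. Ghassami, S. Salehkaleybar, N. Kiyavash, E. Bareinboim. Budgeted experiment design for causal structure learning. *ICML*, 2018. arXiv:1709.03625.

[6] R. Agrawal, C. Squires, K. Yang, K. Shanmugam, C. Uhler. ABCD-Strategy: Budgeted experimental design for targeted causal structure discovery. *AISTATS*, 2019. arXiv:1902.10347.

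[7] M. Zemplenyi, J. W. Miller. Bayesian optimal experimental design for inferring causal structure. arXiv:2103.15229, 2021.

[8] P. Tigas, Y. Annadani, A. Jesson, B. Schölkopf, Y. Gal, S. Bauer. Interventions, where and how? Experimental design for causal models at scale. *NeurIPS*, 2022. arXiv:2203.02016.

[9] Y. Annadani, P. Tigas, D. R. Ivanova, A. Jesson, Y. Gal, A. Foster, S. Bauer. Differentiable multi-target causal Bayesian experimental design. *ICML*, 2023. arXiv:2302.10607.

[10] M. Wienöbst, M. Bannach, M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. *AAAI*, 2021.

[11] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[12] D. Choo, K. Shiragur. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023. arXiv:2301.03180.

[13] F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

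## Appendix

### A.1 Proof of Lemma 1

Shearer's inequality [13] states the following. Let $X=(X_1,\dots,X_n)$ be discrete, and let $J$ be an independent random index set that contains each index with probability at least $\beta$. Then $\mathbb E_JH(X_J)\ge\beta H(X)$.

The batch $\mathrm{Thin}(S)$ separates each pair touching $S$ with probability $1/2$ or $3/4$, which gives part 1. The relabeled batch separates each pair with probability $\sigma$, which gives part 2.

At least a fraction $B/p$ of all pairs touch a given $B$-set, so thinning that set shows $\sigma\ge B/(2p)$. Every separated pair contains one of at most $mq$ targets, so $\sigma\le mq(p-1)/\binom p2=2mq/p$. ∎

### A.2 Proof of Lemma 2

We first bound the information in one split block.

**Proposition 2.** Order $k\ge2$ nodes uniformly at random. If a batch separates some pair of them, then the orientations of the separated pairs among them have entropy at least $k/2$.

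*Proof.* The separated pairs contain a spanning complete bipartite graph. So we can list the nodes as $u_1,\dots,u_k$ with each $u_i$, $i\ge2$, separated from a partner earlier in the list. Generate the order from independent uniform keys in $[0,1]$.

The comparison of $u_2$ with $u_1$ has entropy 1. For $i\ge3$, the keys of $u_1,\dots,u_{i-1}$ determine all earlier comparisons. Given these keys, the comparison of $u_i$ with its partner has conditional entropy $\int_0^1H(\mathrm{Bernoulli}(x))\,dx=1/(2\ln2)>1/2$. The chain rule gives a total of at least $1+(k-2)/2$. ∎

Put $K=4N^2p^2=2^{2\lambda}$ and $M=(k!)^L$. If $M<K^2$, then $kL/2\le\log M<4\lambda$, and the lemma follows from $\alpha\le1$. So assume $M\ge K^2$. Put $W=\lceil M/K^2\rceil$, so that
$$K^{-2}\le W/M\le2K^{-2}.$$

**The random belief.** Let $\phi$ be a uniform permutation of the nodes, and let $\zeta=\phi(\xi^*)$ be the hidden batch. Given an order, list the blocks split by $\zeta$ from left to right, followed by the other blocks from left to right. Call the first $L$ blocks in this list *live*.

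The *cell* of an order consists of all orders obtained from it by rearranging nodes within live blocks. Such rearrangements preserve the blocks as sets. The cells therefore partition the orders into sets of size $M$.

Draw independent uniform orders $\pi_1,\dots,\pi_K$, independently of $\phi$. For each $s$, let $T_s$ consist of $\pi_s$ and an independently chosen uniform $(W-1)$-subset of the rest of its cell. Define
$$P=\frac1K\sum_{s=1}^K\mathrm{Unif}(T_s).$$
By symmetry, $T_s$ is a uniform $W$-subset of its cell. Moreover, given $\phi$ and $T_1,\dots,T_K$, the orders $\pi_s$ are independent and uniform on their sets $T_s$.

**The hidden batch is informative.** Fix $\phi$ and a cell with $j$ split live blocks. Under the uniform distribution on the cell, the live blocks are ordered independently. By Proposition 2, $Y_\zeta$ then has entropy at least $jk/2$.

Let $n(G)$ count the orders in the cell with the same $Y_\zeta$ as $G$. The average of $\log n(G)$ over the cell is thus at most $\log M-jk/2$. For $G$ uniform on a $W$-subset $T$ of the cell,
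$$H(Y_\zeta)=\log W-H(G\mid Y_\zeta)\ge\log W-\frac1W\sum_{G\in T}\log n(G).$$
Averaged over $T$, this is at least $jk/2-\log(M/W)\ge jk/2-4\lambda$. For the cell of $\pi_s$, the number $j$ is distributed as $\min\{L,Z\}$. Concavity of entropy now gives
$$\mathbb E\,\mathrm{OPT}(P)\ge\mathbb E\,F_P(\zeta)\ge\frac k2\,\mathbb E\min\{L,Z\}-4\lambda.\tag{1}$$

**The algorithm does not see the hidden batch.** Draw independent uniform indices $s_1,\dots,s_N\in[K]$. If they are distinct, give the algorithm $\pi_{s_1},\dots,\pi_{s_N}$. Otherwise, give it fresh uniform elements of $T_{s_1},\dots,T_{s_N}$. Given $\phi$ and the sets $T_s$, these are independent draws from $P$. Call the output $\xi$.

Compare this with an *ideal run* that uses the same coins. The ideal run receives $\pi_{s_1},\dots,\pi_{s_N}$. Its queries are answered by $1/(KW)$ at these orders and by $0$ elsewhere. Its queries $x_1,\dots,x_N$ and its output $\xi^\circ$ are functions of
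$$\mathcal V=(\text{coins},\ s_1,\dots,s_N,\ \pi_{s_1},\dots,\pi_{s_N}),$$
which is independent of $\phi$. The two runs agree unless one of the following occurs.

- Two indices coincide. This has probability at most $N^2/(2K)$.
- Two distinct drawn indices have the same $\pi_s$. This has probability at most $N^2/(2\,p!)\le N^2/(2K)$, since $p!\ge M\ge K$.
- Some $x_i$ lies in $T_s\setminus\{\pi_s\}$ for a drawn $s$, or in $T_s$ for an undrawn $s$. Given $\mathcal V$ and $\phi$, each pair $(i,s)$ has probability at most $W/M$. The total is at most $2N/K$.

The runs therefore differ with probability at most $3N^2/K=3/(4p^2)$. Since $F_P\le p^2/2$,
$$\mathbb E\,F_P(\xi)\le\mathbb E\,F_P(\xi^\circ)+3/8.$$

**The ideal run gains little.** Let $e_s$ count the pairs that $\xi^\circ$ separates inside live blocks of $\pi_s$. No other separated pair changes orientation within $T_s$. Conditioning on the mixture component gives
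$$F_P(\xi^\circ)\le\log K+\frac1K\sum_se_s .$$
The drawn indices contribute at most $(N/K)\,p^2/2\le1/8$ to the last term.

Let $s$ be undrawn, and view $\pi_s$ as a map from positions to nodes. The positions of its live blocks are a function of $\phi^{-1}\circ\pi_s$. Given $\mathcal V$, the permutations $\phi$ and $\pi_s$ are independent and uniform, so $\phi^{-1}\circ\pi_s$ is independent of $\pi_s$. Each of the $L\binom k2$ pairs of positions inside live blocks therefore holds a uniform pair of nodes. By the definition of $\sigma$, we get $\mathbb E[e_s\mid\mathcal V]\le\sigma L\binom k2$. Hence
$$\mathbb E\,F_P(\xi)\le\sigma L\binom k2+2\lambda+\frac12.\tag{2}$$

An algorithm with ratio $a\in[0,1]$ gains at least $a(\mathrm{OPT}(P)-1)$ in expectation on every belief, including those with $\mathrm{OPT}(P)<1$. Combining this with (1) and (2) gives
$$a\cdot\frac k2\,\mathbb E\min\{L,Z\}\le\sigma L\binom k2+6\lambda+\frac32.$$
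The lemma follows because $\lambda\ge2$. ∎

### A.3 Proof of Theorem 1

The left inequality is part of Lemma 1. Put $\rho=\sqrt{\lambda/p}$. Since $\alpha\le1$, we may assume $\rho\le1/100$. Then $p\ge\rho p=\lambda/\rho\ge200$.

**Case $\sigma\ge\rho$.** Take $k=2$ and let $\xi^*$ attain $\sigma$. With $n=\lfloor p/2\rfloor$, we have $\mu:=\mathbb EZ=\sigma n$. Take $L=\lfloor\mu/2\rfloor$. As $\sigma p\ge200$, we have $L\ge\sigma p/6-1\ge\sigma p/7$.

Two given blocks are both split with probability at most $\sigma^2\binom p2/\binom{p-2}2\le\sigma^2(1+6/p)$. Therefore
$$\operatorname{Var}Z\le\mu+6n^2\sigma^2/p\le4\mu.$$
The inequality $(x-b)_+\le x^2/(4b)$, with $x=\mu-Z$ and $b=\mu-L\ge\mu/2$, yields $\mathbb E(L-Z)_+\le2$. Lemma 2 then gives $\alpha(L-2)\le\sigma L+7\lambda$. Since $2\alpha\le\lambda$,
$$\alpha\le\sigma+\frac{8\lambda}L\le\sigma+\frac{56\lambda}{\sigma p}\le\sigma+56\rho.$$

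**Case $\sigma<\rho$.** Lemma 1 gives $B<2\rho p<p$, so $B=mq$. Let $\xi^*$ consist of $m$ disjoint $q$-sets. Take $L=B$ and $k=\lceil4\rho p/B\rceil$. Then $k\ge3$ and $4\rho p\le kB\le6\rho p\le p$, so Lemma 2 applies.

Every split block contains a target, so $Z\le B$. A block with exactly one target is split. A given target lies outside all blocks, or shares its block with another target, with probability at most
$$\frac{k-1}p+\frac{(B-1)(k-1)}{p-1}\le\frac{kB}p\le\frac12.$$
Hence $\mathbb E\min\{L,Z\}=\mathbb EZ\ge B/2$. Lemma 2 and $\sigma\le2B/p$ give
$$\alpha\le2\sigma k+\frac{28\lambda}{kB}\le\frac{4kB}p+7\rho\le31\rho.\qquad∎$$

### A.4 Proof of Lemma 3

**Proposition 3.** For every $G\in\mathcal G$ and every node $v$, there are nodes $v=v_0,\dots,v_r$ such that $\mathrm{Pa}(v_{j+1})=\mathrm{Pa}(v_j)\cup\{v_j\}$ for $j<r$, and $\mathrm{Pa}(v_r)\cup\{v_r\}$ is a maximal clique of $U$.

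*Proof.* Suppose that the clique $C=\mathrm{Pa}(v_j)\cup\{v_j\}$ is not maximal. Among the nodes outside $C$ that are adjacent to all of $C$, let $w$ be the first in a topological order. As $w\notin\mathrm{Pa}(v_j)$, we have $v_j\to w$, and acyclicity gives $C\subseteq\mathrm{Pa}(w)$. By (F1), any further parent of $w$ would be adjacent to all of $C$, and it would precede $w$. So $\mathrm{Pa}(w)=C$. Set $v_{j+1}=w$ and repeat. ∎

**Loads.** A maximal clique equals $\mathrm{Pa}(z)\cup\{z\}$ for its last node $z$, so $\mathcal K(G)$ has at most $2p$ entries. Each entry contributes at most $1$ to any single load, and at most $\sum_{i\ge0}(1-t)^i=1/t$ to the sum of the loads.

**The distribution $\nu_v$.** Let $\mathcal K_R$ be the sublist of $\mathcal K(G)$ consisting of the maximal cliques and the sets $\mathrm{Pa}(z)$ with $z\in R$. For a clique $C$, let $\mathrm{tail}(C)$ be the set of nodes of $C\setminus R$ that come after every node of $C\cap R$. The list $\mathcal K_R$ and the tails of its entries are determined by $U$, $R$ and $O_R$.

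Let $D_v$ count the entries of $\mathcal K_R$ whose tail contains $v$. If $v\in\mathrm{tail}(C)$, then no later node of $C$ is in $R$. Thus $\mathbb E_RD_v\le d_v(G)$.

If $v\in R$, let $\nu_v$ be the point mass at $\mathrm{Pa}(v)$. Otherwise, let $\nu_v$ be the law of the following set. Pick one of the $D_v$ entries $C$ uniformly, and take $C\setminus\mathrm{tail}(C)$ together with a uniform subset of $\mathrm{tail}(C)$. The next step shows that $D_v\ge1$ in this case.

**The bound.** Fix $G$ and a chain from Proposition 3, chosen independently of $R$. Its maximal clique $C^*$ is ordered as $\mathrm{Pa}(v),v_0,\dots,v_r$. Suppose $v\notin R$. Let $C=\mathrm{Pa}(v_j)$ for the least $j\ge1$ with $v_j\in R$, or $C=C^*$ if there is no such $j$.

Then $C\in\mathcal K_R$, and $\mathrm{tail}(C)$ is the maximal run of consecutive nodes of $C^*$ that contains $v$ and avoids $R$. Also $C\setminus\mathrm{tail}(C)\subseteq\mathrm{Pa}(v)\subseteq C$. Therefore
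$$-\log\nu_v(\mathrm{Pa}(v))\le\log(1+D_v)+|\mathrm{tail}(C)|.$$
The same bound holds for $v\in R$ if we regard the run as empty. A node at distance $i$ from $v$ in the order of $C^*$ belongs to the run with probability $(1-t)^{i+1}$. The run thus has expected size at most $2/t$. Jensen's inequality bounds the mean of the first term by $\log(1+d_v(G))$. ∎

### A.5 Proof of Theorem 2

The operation count is immediate, since $U$ has at most $p$ maximal cliques.

Shearer's inequality applied to $(O_v)_{v\in[p]}$ gives $\mathbb E\,h(S')\ge(B/p)H(G)$. By Lemma 1, GUH therefore has ratio at least $B/(6p)$. It remains to prove a ratio of $\Omega(1/\kappa)$. This follows from the previous bound if $t\ge1$, or if $p$ is below an absolute constant. So assume that $t<1$ and $p$ is large. We will use
$$\kappa\ge1,\qquad\kappa B=tp\le p,\qquad\frac1\tau\le\frac1{t\tau}=\frac\kappa B,\qquad\log p\le3\tau.$$

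**Accuracy of the estimates.** Consider the following functions from $\mathcal G$ to $[0,1]$:

- the indicators of the events $\{O_S=o\}$;
- the functions $\iota_S/(3\tau)$;
- the functions $d_v\mathbf 1\{\iota_S>2\tau\}/(2p)$.

There are $2^{O(p^2)}$ of them, and none depends on the sample. Put $\epsilon=N^{-1/3}$, so that $N\epsilon^2\ge p^{8/3}$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all their empirical means are within $\epsilon$ of their true means. Fix such a sample.

The map $x\mapsto-\log\max\{x,2^{-3\tau}\}$ is $2^{3\tau+1}$-Lipschitz. Also $3\tau\epsilon\le2^{3\tau}\epsilon\le N^{-5/24}\le p^{-5/3}$. With $\eta=3p^{-5/3}$, it follows that
$$|\hat\iota_S(G)-\iota_S(G)|\le\eta\quad\text{and}\quad|\hat g(S)-g(S)|\le\eta\qquad\text{for all }S,G.$$
Let $\mathcal E=\{\iota_A>2\tau\}$. On $\mathcal E$ we have $\hat\iota_A>\tau$. Since $2p\epsilon\le\eta$,
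$$\mathbb E[d_v\mathbf 1_{\mathcal E}]\le w_v+\eta.\tag{3}$$

**Consequences of the greedy step.** Put $\Gamma=\hat g(S_B)$. As $g\le h$, we have $\Gamma\le h(S_B)+\eta$. Both $\iota_S$ and $\hat\iota_S$ are nondecreasing in $S$ and vanish at $S=\emptyset$. The choice of $A$ therefore gives, for every $v$,
$$\Delta_v:=g(A\cup\{v\})-g(A)\le\Gamma/B+2\eta.$$
Let $\mathcal E_v=\{\iota_A\le2\tau,\ \iota_{A\cup\{v\}}=3\tau\}$. By Markov's inequality,
$$P(\mathcal E)\le\frac{\Gamma+\eta}{2\tau},\qquad P(\mathcal E_v)\le\frac{\Delta_v}\tau,\qquad\hat P(\hat\iota_A>\tau)\le\frac\Gamma\tau.$$
The last bound and Lemma 3 give $\sum_vw_v\le2p\Gamma/(t\tau)$. Since $|Q|\ge tp$,
$$w_v\le\frac{2\Gamma}{t^2\tau}\qquad\text{for }v\notin Q.\tag{4}$$

**The entropy left at a node outside $Q$.** Fix $v\notin Q$, and draw $R$ as in Lemma 3, independently of $G\sim P$. The event $\mathcal E$ is determined by $O_A$. Given $(O_A,O_R)$, predict $\mathrm{Pa}(v)$ by $\nu_v$ on $\mathcal E$, and otherwise by the mixture
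$$(1-p^{-2})\,P(\,\cdot\mid O_A)+p^{-2}\nu_v.$$
Conditional entropy is at most the expected log loss of any predictor.

Outside $\mathcal E\cup\mathcal E_v$ neither surprisal is truncated, so the loss is at most $\iota_{A\cup\{v\}}-\iota_A+2p^{-2}$. On $\mathcal E_v$ it is at most $2\log p-\log\nu_v(\mathrm{Pa}(v))$. Applying Lemma 3 for each $G$, and using $\log(1+2p)\le2\log p$, we obtain
$$\mathbb E_RH(O_v\mid O_A,O_R)\le\underbrace{\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\frac2t+\log(1+d_v)\Big)\Big]}_{\mathrm{(i)}}+\underbrace{P(\mathcal E_v)\Big(\frac2t+4\log p\Big)+\Delta_v}_{\mathrm{(ii)}}+\frac2{p^2}.$$

For $d\ge0$ we have $\log(1+d)\le2\log(1/t)+\log(1+t^2d)\le2/t+2t^2d$. Together with (3) and (4), this gives
$$\mathrm{(i)}\le\frac{2(\Gamma+\eta)}{t\tau}+\frac{4\Gamma}\tau+2\eta\le\frac{6\kappa\Gamma}B+4\kappa\eta.$$
For the second term,
$$\mathrm{(ii)}\le\Delta_v\Big(\frac2{t\tau}+13\Big)\le15\kappa\Delta_v\le\frac{15\kappa\Gamma}B+30\kappa\eta.$$
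Hence
$$\mathbb E_RH(O_v\mid O_A,O_R)\le\frac{21\kappa\Gamma}B+34\kappa\eta+\frac2{p^2}.\tag{5}$$

**Comparison with the optimum.** Let $S^*$ be the set of targets of an optimal batch. Then $|S^*|\le B$, and $O_{S^*}$ determines the outcome of that batch. By subadditivity and (5),
$$\begin{aligned}\mathrm{OPT}(P)\le h(S^*)&\le h(A)+h(Q)+\mathbb E\,h(R)+\sum_{v\in S^*\setminus Q}\mathbb E_RH(O_v\mid O_A,O_R)\\&\le22\kappa\,h(S_B)+h(Q)+\mathbb E\,h(R)+55p\eta+2/p.\end{aligned}$$

Shearer's inequality gives $h(Q)\le(|Q|/B)\,\mathbb E\,h(S'')\le2\kappa\,\mathbb E\,h(S'')$. Given its size, $R$ can be randomly split into $\lceil|R|/B\rceil$ pieces, each a uniform subset of $[p]$ of size at most $B$. Subadditivity and monotonicity then give $\mathbb E\,h(R)\le(\kappa+1)\,\mathbb E\,h(S')$.

For large $p$, we have $55p\eta+2/p\le1/2\le\mathrm{OPT}(P)/2$. Therefore
$$h(S_B)+\mathbb E\,h(S')+\mathbb E\,h(S'')\ge\frac{\mathrm{OPT}(P)}{44\kappa}.$$
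Choosing one of the three sets loses a factor 3, thinning loses a factor 2, and the sample is accurate with probability at least $1/2$. The ratio is thus at least $1/(528\kappa)$. ∎

### A.6 Proof of Theorem 3

Put $\ell=\lceil120\log N\rceil\le p/2$ and $k=\lfloor p/8\rfloor$. The essential graph is undirected and is the disjoint union of:

- a clique on $\ell$ nodes;
- a *band* on the nodes $1,\dots,4k-1$, in which $i$ and $j$ are adjacent when $0<|i-j|<k$;
- isolated nodes, to bring the total to $p$.

The band is chordal. Its maximal cliques are the $3k$ *windows* $\{a,\dots,a+k-1\}$.

**Orientations of the band.** Choose a window, order it arbitrarily, and direct all other edges away from it. That is, an edge $i<j$ becomes $i\to j$ if $j$ is to the right of the window, and $j\to i$ if $i$ is to its left. This orientation satisfies (F1).

Every orientation satisfying (F1) arises in this way. Proposition 3, applied to a source, gives a window with no incoming edges. Let $i<j$ be adjacent nodes to its right. By induction on $i$, we have $i-k+1\to i$. The node $i-k+1$ is not adjacent to $j$, so (F1) forces $i\to j$. The left side is symmetric. In particular, there are at most $3k\cdot k!$ orientations.

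Let $\mathcal A_a$ be the set of orientations obtained from window $a$ with $a+k-1$ not last in the window. It has at least $k!/2$ elements, so $P(\mathcal A_a)\ge1/(6k)$. These sets are disjoint, because any window $b<a$ makes $a+k-1$ last in window $a$.

**The optimum is large.** The node $2k$ lies in $k-1$ windows in which it is not the rightmost node. For each such window $a$, conditionally on $\mathcal A_a$, the nodes $a,\dots,a+k-2$ are in uniform relative order. Conditioning cannot increase entropy, so Proposition 2 gives
$$\mathrm{OPT}(P)\ge H(O_{2k})\ge\frac{k-1}{6k}\cdot\frac{k-1}2=\Omega(p).$$

**The sample undervalues the band.** A band node $v$ lies in at most $k$ windows, so at least $k$ windows lie entirely on one side of it. They all produce the same $O_v$, and this value has probability at least $1/6$. By Hoeffding's inequality and $N\ge p$, with probability $1-o(1)$ every band node has an outcome of empirical frequency at least $1/7$. The empirical entropy of its outcome is then at most $1+\frac67\log N$.

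**The sample prefers the clique.** For a clique node $u$, the size $J$ of $\mathrm{Pa}(u)$ is uniform on $\{0,\dots,\ell-1\}$. Given $J$, the parent set is uniform. Call an outcome *central* if $\min\{J,\ell-1-J\}\ge\ell/40$. Central outcomes have total probability $0.95-o(1)$, and each has probability at most $2^{-\ell/40}\le N^{-3}$.

The probability that some clique node has a repeated central outcome is at most $\ell/N=o(1)$. By Hoeffding's inequality, with probability $1-o(1)$ every clique node has at least $0.9N$ central outcomes in the sample. The empirical entropy of its outcome is then at least $0.9\log N$, which exceeds $1+\frac67\log N$ for large $N$.

So, with probability $1-o(1)$, every clique node scores strictly higher under $\tilde F_\infty$ than every other node. Every maximizer is then a clique node. So is the output of SSG, which picks the best member of a family of single nodes that separates all edges, and any such family contains a clique node. A clique node has true gain at most $\ell-1\le120\log N$. ∎

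### A.7 Proof of Proposition 1

Write $Y=Y_\xi$, $X=Y_{\{I\}}$ and $\bar I=[p]\setminus I$. By (F2), given $(Y,X)$ the DAG is uniform on an interventional equivalence class. All members of this class agree on the edges between $I$ and $\bar I$. Each undirected component of its essential graph therefore lies inside $I$ or inside $\bar I$.

By (F1), these components are oriented independently. So $O_I$ and $O_{\bar I}$ are independent given $(Y,X)$. Together they determine $G$, and hence
$$H(G\mid Y,X)=H(O_I\mid Y,X)+H(O_{\bar I}\mid Y,X).$$
Each of $G$, $O_I$ and $O_{\bar I}$ determines $X$. Each of the three entropies thus equals the corresponding entropy given $Y$ alone, minus $H(X\mid Y)$. Rearranging gives
$$H(X\mid Y)=H(O_I\mid Y)+H(O_{\bar I}\mid Y)-H(G\mid Y).$$
The left side is $F_P(\xi\cup\{I\})-F_P(\xi)$, which proves the identity.

Finally, $I\mapsto H(O_I\mid Y)$ is the conditional entropy of the subfamily $(O_v)_{v\in I}$, so it is submodular. Complementing the argument preserves submodularity, and the right side is unchanged when $I$ and $\bar I$ are exchanged. ∎
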